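# Bayesian Accuracy from a Single Point Estimate: Gaussian Classification with a Dimension-free Number of Extra Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $C$ Gaussian classes with known frequencies, unknown means and unknown nonsingular covariance matrices. Given any classifier, with risk $\mathcal R$, we construct a single point estimate of all class parameters whose plug-in class probabilities have expected risk at most $(1+\delta)\mathcal R+\beta$. The risk is either the error rate or the Brier score. The estimate uses $(C\delta^{-1}\log\beta^{-1})^{O(1)}$ extra samples per class, whatever the dimension, the parameters and the size of the training set. Consequently, under any prior, Bayesian integration beats the best point estimate by more than this margin at only that order of many sample sizes. Such exceptional sizes exist, and for two classes and the error rate our bound on their number is tight up to a power when $\beta\le\delta^2$ and $\delta$ is small. The construction is not computationally efficient.

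## 1 Introduction

A classifier must assign a vector $x\in\mathbb R^d$ to one of $C$ classes on the basis of labelled training samples. In Gaussian discriminant analysis each class has its own mean and covariance matrix, so there are often far more parameters than samples. The plug-in approach substitutes a point estimate of these parameters, fixed before $x$ is seen. The predictive approach integrates over their posterior distribution. The latter is optimal on average over the prior, and its class probabilities can be very complicated functions of $x$.

Both approaches have a long history. Regularized plug-in rules were developed by Friedman [5]. Predictive rules go back to Geisser [2] and were adapted to high dimensions in [3, 4]. Aitchison [6] showed that integration improves density forecasts, and the two kinds of classifier were compared in [7]. Sheikh and Coolen [1] identify point estimation itself as the source of overfitting in high dimensions, regardless of the estimator used. For that reason they confine themselves to priors that can be integrated in closed form.

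This raises the question of how much classification accuracy is really lost by using one parameter value. Following Hodges and Lehmann [8], we measure the loss by the number of extra samples needed to make it good. Refitting a quadratic rule by standard methods gives a number of order $d^2$. The closest result we know is that of Diakonikolas et al. [9], who compress a polynomial classifier into a halfspace. They assume a known standard Gaussian distribution for $x$, and their learner's sample size grows with $d$. We know of no earlier comparison that is uniform in the dimension and the prior.

In this paper we show that, for Gaussian classes with known frequencies, the number of extra samples need not depend on the dimension. Any classifier, including models A and B of [1], is nearly matched by one plug-in model. Three features of the result require separate arguments.

- It gives one Gaussian per class. Quadratic boundaries fitted to each pair of classes would in general define neither a parameter estimate nor class probabilities.
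- It controls the *ratio* of the risks. Risks as small as $\beta$ are matched with a number of samples polynomial in $\log(1/\beta)$.
- The number of samples is polynomial in $C$, with no assumption on separation or conditioning.

We borrow several ideas. Tilting a reference distribution until no available test distinguishes it from the truth is the method of dense model theorems [10]. Deducing a risk bound from such indistinguishability follows [11]. The averages in Lemma 1 are classical unbiased estimators [12], the path in section 3 adapts the Maurey–Pisier argument [13], and section 4.1 uses a random sketch as in [14]. Gradient outer products followed by a finite search appear in [9].

Section 2 defines the model and the tools. Section 3 converts an arbitrary test into a quadratic function. Section 4 treats separated and overlapping classes and joins the two cases. Section 5 states and proves the three theorems, and we end with a discussion.

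## 2 Definitions

### 2.1 Model and objectives

Class $z\in\{1,\dots,C\}$, with $C\ge2$, has known frequency $p_z>0$ and unknown law $P_z=N(\mu_z,\Sigma_z)$, where $\Sigma_z\succ0$. We write $E_z$ for its expectation. A *classifier* $\phi$ is a Borel map from $\mathbb R^d$ to probability vectors. We fix one of the two losses

$$\ell(z,\eta)=1\{z\ne\arg\max\eta\},\qquad \ell(z,\eta)=\tfrac12\sum_y(\eta_y-1\{y=z\})^2,$$

with ties resolved by the smallest label. These give the error rate and the Brier score. Both lie in $[0,1]$, and both are minimized in expectation by the true class probabilities. The risk is

$$\mathcal R(\phi)=\sum_zp_zE_z\,\ell(z,\phi(x)),$$

and $\mathcal R_G$ denotes this sum restricted to a set $G$ of classes.

A *point estimate* is $\hat\theta=(\hat p_z,\hat\mu_z,\hat\Sigma_z)_{z\le C}$. Its plug-in classifier is $\phi_{\hat\theta}(x)_z\propto\hat p_zN(x|\hat\mu_z,\hat\Sigma_z)$. We call polynomials of degree at most two *quadratics*. The plug-in classifiers are exactly those of the form

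$$\phi(x)_z=\frac{e^{S_z(x)}}{\sum_ye^{S_y(x)}}\tag{1}$$

with quadratic *scores* $S_z$. Indeed, subtracting $\lambda|x|^2$ from all scores, with $\lambda$ large, makes each $e^{S_z}$ a multiple of a Gaussian density. Our objective is to find such scores with risk close to that of a given $\phi$.

Fix $\epsilon,\beta\in(0,1/3]$. A quantity is *polynomial*, written poly, if it is at most $(C\epsilon^{-1}\log\beta^{-1})^{O(1)}$. All implied constants are absolute.

We use the following facts about functions of a Gaussian vector. The first two follow by diagonalizing the quadratic, (G3) and (G5) follow from hypercontractivity [15], and (G4) is from [16].

- **(G1)** A quadratic $r$ with $\operatorname{Var}r\le1/8$ has $\log Ee^{r-Er}\le\operatorname{Var}r$. Hence a nonconstant quadratic has $P(|r-Er|\ge t\operatorname{sd}r)\le3e^{-t/3}$.
- **(G2)** A nonnegative quadratic has $\operatorname{sd}r\le\sqrt2\,Er$.
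- **(G3)** A nonnegative polynomial of degree at most four is at least half its mean with probability at least an absolute constant $c_*>0$.
- **(G4)** A nonzero polynomial of degree at most $j\in\{1,2\}$ has $P(|f|\le t\|f\|_2)=O(t^{1/j})$.
- **(G5)** If $x,x'$ are standard Gaussian vectors with cross-covariance $\rho I$, then $Ef(x)f(x')\le\|f\|_{1+|\rho|}^2$.

### 2.2 Reusing samples

Let $u$ be uniform on the sphere $\{u\in\mathbb R^m:\sum u_i=\sum u_i^2=1\}$. If $X=(x_1,\dots,x_m)$ consists of independent samples from a Gaussian law, then $Xu=\sum u_ix_i$ has that same law. Define

$$W_g(X)=E_u\,g(Xu).$$

For independent $u,u'$, the correlation between $Xu$ and $Xu'$ is

$$\rho=u\cdot u'=1/m+(1-1/m)t,\tag{2}$$

where $t$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

**Lemma 1.** *Let $0\le g\le1$ have mean $a\ge e^{-b}$, with $b\ge1$. For a suitable $m=O(b^2\epsilon^{-4})$, $W_g$ is within a factor $e^{\epsilon/4}$ of $a$ with probability at least $0.9$.*

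*Proof.* We have $EW_g=a$. By (G5), $EW_g^2\le Ea^{2/(1+|\rho|)}\le a^2Ee^{2b|\rho|}$. The variable $\sqrt m\,\rho$ is sub-Gaussian with an absolute constant. So $\operatorname{Var}W_g=O(a^2b/\sqrt m)$ for $m\ge b^2$, and Chebyshev's inequality applies. ∎

A *trial of cost $B$* is a randomized procedure that does not know the parameters, uses at most $B$ fresh samples per class, and achieves its stated goal with probability at least $e^{-B}$. Costs add when trials are run in succession.

To *guess* means to draw uniformly from a finite set or an interval. A number of modulus at most $e^{\rm poly}$ can be guessed to within $e^{-\rm poly}$ at polynomial cost. When a proof distinguishes cases that depend on the parameters, the trial guesses the case. When an instruction is undefined, it returns an arbitrary value.

**Lemma 2.** *Suppose that a trial of polynomial cost produces a plug-in classifier of risk at most $\mathcal R_*$, where $\mathcal R_*$ may depend on the parameters. Then a point estimate based on polynomially many samples has expected risk at most $e^\epsilon(\mathcal R_*+\beta)+2\beta$.*

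*Proof.* Stack the samples of the trial into one Gaussian vector, and let $g$ be the success probability given this vector. By Lemma 1, polynomially many independent stacks $X$ give $W_g(X)\ge e^{-B}/2$ with probability at least $0.9$. Run the trial on $Xu$ for $\lceil2e^B\rceil$ independent $u$. At least one run succeeds with probability above $1/2$. Repeating this $O(\log\beta^{-1})$ times gives a list of $e^{\rm poly}$ classifiers, which contains a successful one with probability at least $1-\beta$.

For each listed classifier and each class, apply Lemma 1 to $(\ell+\beta)/2$ on polynomially many fresh batches and take the median. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ this estimates every $\mathcal R+\beta$ within a factor $e^{\epsilon/4}$. Select the classifier with the smallest estimate. ∎

### 2.3 A reference Gaussian for a set of classes

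For a set $G$ of classes, let $R$ be the Gaussian with the mean and covariance of the uniform mixture of the $P_z$, $z\in G$. Then $E_Rr=|G|^{-1}\sum_{z\in G}E_zr$ for every quadratic $r$. In coordinates where $R=N(0,I)$ we have $E_zxx^T\preceq CI$. Hence, for $z\in G$, affine $f$ and quadratic $r$,

$$E_zf^2\le C\,E_Rf^2,\qquad\operatorname{sd}_z r\le3C\operatorname{sd}_R r.\tag{3}$$

The second bound follows from $\operatorname{Var}_z(x^TAx+b\cdot x)=2\operatorname{tr}(A\Sigma_z)^2+|\Sigma_z^{1/2}(2A\mu_z+b)|^2$.

Trials may sample from $R$. Draw independent $\omega_z\sim N(0,1/|G|)$, with average $\bar\omega$, and put $a_z=1/|G|+\omega_z-\bar\omega$. From $m\ge2$ samples of class $z$, form a linear combination whose coefficients have sum $a_z$ and sum of squares $1/|G|$. Add these combinations over $z\in G$.

Given $\omega$, the sum is Gaussian with mean $\bar\mu+\sum\omega_z(\mu_z-\bar\mu)$ and covariance $|G|^{-1}\sum\Sigma_z$, where $\bar\mu$ is the mean of $R$. Its law is therefore $R$. The coefficients exist unless $|G|a_z^2>m$ for some $z$, which has probability $O(Ce^{-m/4})$. For a polynomial $m$ this is negligible against any given success probability $e^{-\rm poly}$.

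For a quadratic $q$ with $E_Re^q<\infty$, put

$$q^\circ=q-\log E_Re^q,\qquad dR^q=e^{q^\circ}dR,\qquad D_z(q)=E_zq^\circ .$$

The law $R^q$ is a nonsingular Gaussian. The function $D_z$ is concave, with $D_z(0)=0$.

Suppose that ${\rm KL}(R^q\|R)\le K$, with $K\ge1$. Choose coordinates with $R=N(0,I)$ and $R^q=\bigotimes N(m_i,s_i)$, and put $\lambda_i=1-1/s_i$. Then

$$q^\circ=\sum_iq_i,\qquad 2q_i=x_i^2-\frac{(x_i-m_i)^2}{s_i}-\log s_i,\qquad\sum_i(s_i-1-\log s_i+m_i^2)\le2K.\tag{4}$$

The inequality

$$s-1-\log s\ge\frac{(s-1)^2}{2\max(1,s)}\tag{5}$$

gives, for every $s_0\le1$,

$$\sum_{i:\,s_i\ge s_0}E_R(\partial_iq)^2=\sum_{i:\,s_i\ge s_0}(\lambda_i^2+m_i^2/s_i^2)\le4K/s_0^2.\tag{6}$$

All $s_i$ are at least $e^{-2K-1}$, so $\operatorname{Var}_Rq\le E_R|\nabla q|^2\le e^{O(K)}$.

## 3 From arbitrary tests to quadratic functions

### 3.1 Smoothing and integration by parts

Let $\mathcal N$ be the Gaussian number operator, which multiplies the Hermite component of degree $j$ by $j$. For a bounded Borel function $\psi$ put $F=W_\psi$, with $m=8$.

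Take any nonsingular Gaussian law and use coordinates in which it is standard. The Hermite components satisfy $\|F_j\|_2^2=E[\rho^j]\,\|\psi_j\|_2^2$. In (2), $t$ now has density proportional to $(1-t^2)^2$, so $E|\rho|^j=O(j^{-3})$. Therefore $F$ has three weak derivatives, and

$$\|\nabla F\|_2+\|\nabla^2F\|_2+\|\mathcal N\nabla F\|_2=O(\|\psi\|_2).\tag{7}$$

Matrix norms here are Frobenius norms. The weak derivatives are almost-everywhere limits of mollified derivatives, so they can be evaluated without knowing the Gaussian law.

For a vector field $U$ of a standard Gaussian vector $g$, write $\nabla^*U=g\cdot U-\operatorname{div}U$. It has mean zero and satisfies $E(\nabla^*U)^2\le E|U|^2+E\|\nabla U\|^2$ [17].

**Lemma 3.** *If $\|U\|_2\le a$ and $\|\mathcal NU\|_2\le a$, then*

$$E(\nabla^*U)^2\le2a^2,\qquad E\,\frac{(\nabla^*U)^2}{1+|U|^2}\le\pi a.$$

*Proof.* The first bound follows from $E\|\nabla U\|^2=E[U\cdot\mathcal NU]$.

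For the second, take $\lambda$ with $P(|U|=\lambda)=0$, and let $V$ be the projection of $U$ onto the ball of radius $\lambda$. The Jacobian of this projection is symmetric with eigenvalues in $[0,1]$. Hence

$$E\|\nabla V\|^2\le E\langle\nabla V,\nabla U\rangle=E[V\cdot\mathcal NU]\le\lambda a,$$

and also $E|V|^2\le\lambda a$. Since $\nabla^*V=\nabla^*U$ almost everywhere on $\{|U|\le\lambda\}$, we get $E[(\nabla^*U)^2;|U|\le\lambda]\le2\lambda a$. Integrate this against $2\lambda(1+\lambda^2)^{-2}d\lambda$. ∎

### 3.2 A quadratic from a bounded number of samples

In this subsection $E_0,E_1$ refer to two unknown nonsingular Gaussians $Q_0,Q_1$.

**Proposition 4.** *There are an absolute $\tau_0>0$ and a randomized procedure with the following property. It is given a Borel function $\psi:\mathbb R^d\to[0,1]$ and $O(1)$ samples from each of $Q_0,Q_1$. If $|E_1\psi-E_0\psi|\ge\tau$, with $0<\tau\le\tau_0$, then with probability at least $\tau^4$ it returns a quadratic $r$ such that*

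$$E_0r^2\le1,\qquad E_1r^2\le1,\qquad E_1r-E_0r\ge\tau^3.$$

*Proof. Step 1: a path between the two laws.* Draw 8-tuples $X,X',X''$ from $Q_0$ and $Y,Y',Y''$ from $Q_1$. With $w_t=\sin t\cos t$, put

$$X_t=X\cos^2t+Y\sin^2t+w_t(X'-X''+Y'-Y'')/\sqrt2,\qquad0\le t\le\pi/4.$$

The law of $X_{\pi/4}$ is symmetric in $Q_0,Q_1$. After guessing whether to exchange them, we may assume $|EF(X_{\pi/4})-EF(X_0)|\ge\tau/2$. With $\nabla_i$ acting on the $i$-th of the eight points, and all derivatives taken at $X_t$, compute

$$b=\int_0^{\pi/4}\!2w_t\sum_i\nabla_iF\,dt,\quad A=\int_0^{\pi/4}\!w_t\sum_i\nabla_i^2F\,dt,\quad M=\int_0^{\pi/4}\!t^{-1/2}\sum_i\nabla_iF\,\nabla_iF^T dt.$$

The constructions in this proof commute with affine changes of coordinates. We therefore analyse them with $Q_0=N(0,I)$ and $Q_1=N(\mu,\Sigma)$. Each point of $X_t$ then has covariance $\Sigma_t=I\cos^2t+\Sigma\sin^2t\succeq I/2$. By (7),

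$$E\big(|b|^2+\|A\|^2+\operatorname{tr}M\big)=O(1).\tag{8}$$

The velocity of each point has mean $2w_t\mu$, covariance $I+\Sigma$, and cross-covariance $w_t(\Sigma-I)$ with the point itself. Let $g$ collect all the standardized samples. Write $\dot X_t=E\dot X_t+B_tg$, and put $U_t=B_t^T\nabla F(X_t)$. The chain rule gives

$$F(X_{\pi/4})-F(X_0)=\Gamma+\int_0^{\pi/4}\nabla^*U_t\,dt,\qquad\Gamma=b\cdot\mu+\operatorname{tr}A(\Sigma-I).\tag{9}$$

This is immediate for smooth $\psi$, and extends to Borel $\psi$ by mollification and (7).

Since $I+\Sigma\preceq\Sigma_t/\sin^2t$, (7) shows that Lemma 3 applies to $U_t$ with $a=O(1/t)$. Moreover $\int t^{-1/2}|U_t|^2dt=\operatorname{tr}M+\operatorname{tr}M\Sigma$.

*Step 2: one of $b,A,M$ is informative.* Define the events

$$\mathcal E=\{|b|^2+\|A\|^2+\operatorname{tr}M\le\tau^{-3}\},\qquad\mathcal G=\mathcal E\cap\{\operatorname{tr}M\Sigma\le6\tau^{-3}\}\cap\{|\Gamma|\le\tau/8\}.$$

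Let $\nu=P(\mathcal G^c)$ and $h=\tau^{12}$. By Cauchy–Schwarz and Lemma 3,

$$E\Big[1_{\mathcal G}\int_0^h|\nabla^*U_t|\,dt\Big]\le(2+7\tau^{-3})^{1/2}\Big(E\int_0^h\frac{t^{1/2}(\nabla^*U_t)^2}{1+|U_t|^2}\,dt\Big)^{1/2}=O(\tau^{3/2}).$$

The remaining integral $\int_h^{\pi/4}\nabla^*U_t\,dt$ has mean zero and $L^2$ norm $O(\log\tau^{-1})$. Its expectation on $\mathcal G$ is therefore $O(\sqrt\nu\log\tau^{-1})$. The left side of (9) lies in $[-1,1]$, so

$$\tau/2\le\nu+\tau/8+O(\tau^{3/2})+O(\sqrt\nu\log\tau^{-1}).$$

For small $\tau$, $\nu$ is thus at least a constant times $\tau^2/\log^2\tau^{-1}$. By (8), $P(\mathcal E^c)=O(\tau^3)$, so $P(\mathcal E\setminus\mathcal G)\ge\tau^3$. On that event, with $\kappa=\tau^{5/2}/16$, one of the following holds:

$$\text{(a) }\operatorname{tr}M\Sigma>6\operatorname{tr}M,\qquad\text{(b) }|b\cdot\mu|>\kappa|b|,\qquad\text{(c) }|\operatorname{tr}A(\Sigma-I)|>\kappa\|A\|.$$

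*Step 3: forming the quadratic.* Call a nonconstant quadratic *useful* if $|E_1r-E_0r|$ is at least an absolute constant times $\kappa\max(\operatorname{sd}_0r,\operatorname{sd}_1r)$. By (G2), a nonzero nonnegative quadratic with $E_1r\ge2E_0r$ is useful. In each case we obtain a useful quadratic with probability bounded below. Let $x',x'',x'''\sim Q_0$ and $y'\sim Q_1$ be fresh samples.

In case (a), take $r=(x-x')^TM(x-x')$. Always $E_1r\ge\operatorname{tr}M\Sigma$, and $E_0r\le3\operatorname{tr}M$ with probability at least $1/2$.

In case (b), $b\cdot x$ is useful if $b^T\Sigma b\le6|b|^2$. Otherwise apply case (a) to $bb^T$.

In case (c), put $\Omega_0=2I$, $\Omega_1=I+\Sigma+\mu\mu^T$ and $a_{ij}=\operatorname{tr}(A\Omega_iA\Omega_j)$. Let $\xi_0=x'''-x''$ and $\xi_1=y'-x''$, and consider $r_i=(\xi_i^TA(x-x'))^2$. As a function of the fresh samples, $E_jr_i$ is a nonnegative polynomial of degree at most four with mean $a_{ij}$. If $a_{i1}>8a_{i0}/c_*$ for some $i$, then (G3) and Markov's inequality give $E_1r_i\ge2E_0r_i$ with probability at least $c_*/2$.

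Otherwise $a_{11}=O(a_{00})=O(\|A\|^2)$. Take $r=(x-v)^TA(x-v)$, with $v=(x'+y')/2$. Both variances of $r$ have expectation at most $3a_{11}$, and

$$E_1r-E_0r=\operatorname{tr}A(\Sigma-I)+\mu^TA(\mu-2v).$$

The last term is symmetrically distributed. With probability at least $1/4$, the gap therefore has modulus above $\kappa\|A\|$ and both variances are at most $24a_{11}$.

*Step 4: normalization.* Let $r$ be useful, and draw fresh $x_0,x_0'\sim Q_0$ and $x_1\sim Q_1$. Put $\Delta=r(x_1)-r(x_0)$ and

$$V=E\Delta^2=(E_1r-E_0r)^2+\operatorname{Var}_0r+\operatorname{Var}_1r.$$

By (G3) and Markov's inequality there is an absolute $c_0$ such that, with probability bounded below, $V/2\le\Delta^2\le c_0V$ and $E_j(r-r(x_0'))^2\le c_0V$ for $j=0,1$. Return $\pm(r-r(x_0'))/(\sqrt{2c_0}\,|\Delta|)$, guessing the sign. Its second moments are at most one, and its gap is at least a constant times $\kappa$. The total success probability is at least a constant times $\tau^3$. A small $\tau_0$ absorbs the constants. ∎

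## 4 The two model branches

Fix a set $G$ of at least two classes, with reference $R$. A *split* of $G$ is a partition into nonempty sets $G_+,G_-$, together with a quadratic $s$ such that $P_z(\pm s>0)\ge1-\beta$ for every $z\in G_\pm$. We will find either a split or a Gaussian model of all classes in $G$.

For large absolute constants $c_1$ and then $c_2$, set

$$T=c_1C^2\log\beta^{-1},\qquad\gamma=(\beta/c_1)^4,\qquad L=c_2CT^2\log\beta^{-1}.$$

### 4.1 The case of separated classes

**Lemma 5.** *A split can be obtained at polynomial cost from either of the following, where $z\in G$:*

1. *a quadratic $r$ with $|E_zr-E_Rr|\ge T\operatorname{sd}_Rr>0$;*
2. *a nonzero affine function $f$ with $E_zf^2\le\gamma^CE_Rf^2$.*

*Proof.* In the first case, order the classes by $E_ar$. These means average to $E_Rr$, so two consecutive classes $a,b$ have a gap of at least $T\operatorname{sd}_Rr/C$. Draw $x_a\sim P_a$ and $x_b\sim P_b$, and take $s=r-(r(x_a)+r(x_b))/2$. By (3), the threshold lies in the middle half of the gap with probability at least $1/2$. Then (3) and (G1) bound the error of each class by $\beta$.

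In the second case, order the classes by $v_a=E_af^2$. Two consecutive classes have $v_a\le\gamma v_b$. Take $s=f^2-|f(x_a)f(x_b)|$. By (G4) and Markov's inequality, the threshold is within a constant factor of $\sqrt{v_av_b}$ with probability at least $1/2$. The same two inequalities then bound the error of each class by $O(\gamma^{1/4})\le\beta$.

In both cases $a$, $b$ and the partition are guessed. ∎

**Proposition 6.** *Let $K\ge1$ be polynomial. Given a quadratic $q$ with ${\rm KL}(R^q\|R)\le K$ and $D_z(q)\ge L$ for some $z\in G$, a split can be obtained at polynomial cost.*

*Proof.* Use the coordinates of (4). Put

$$s_0=1/(8C),\qquad\mathcal I=\{i:s_i<s_0\},\qquad q_*=\sum_{i\notin\mathcal I}q_i.$$

Then $J=|\mathcal I|\le2K$. For $i\in\mathcal I$ we have $q_i=\frac12\lambda_i(x_i-o_i)^2+{\rm const}$, where $o_i=m_i/(1-s_i)$. Also $1/|\lambda_i|\le2s_i$ and $\sum_{\mathcal I}(1+o_i^2)\le10K$.

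These coordinates can have exponentially large coefficients, which hide the information in $q_*$. We first recover them approximately.

Draw standard normal vectors $\xi_1,\dots,\xi_N$, as scaled differences of samples from $R$, and form the affine functions $f_j=\xi_j\cdot\nabla q$. Let $\Xi$ be the $N\times J$ matrix of the $\mathcal I$-coordinates of the $\xi_j$, with pseudoinverse $\Xi^+$. The components of $h=\Xi^+f$ are

$$h_i=\lambda_i(x_i-o_i)+e_i,\qquad e=\Xi^+(\xi_j\cdot\nabla q_*)_{j\le N}.$$

The matrix $\Xi$ is independent of the functions $\xi_j\cdot\nabla q_*$, and $E\|\Xi^+\|^2=J/(N-J-1)$. By (6), the expectation of $\sum_iE_Re_i^2$ is at most $4KJ/(s_0^2(N-J-1))$. For a polynomial $N$ we thus have, with probability at least $1/2$,

$$\sum_iE_Re_i^2\le(100CK)^{-2},\qquad\|\Xi^+\|\le1,\qquad\max_jE_Rf_j^2\le e^{\rm poly}.\tag{10}$$

On this event, any affine or quadratic expression in the $h_i$ with polynomially bounded coefficients can be guessed through its coefficients in the $f_j$. The error is $e^{-\rm poly}$ in both $L^2(R)$ and $L^2(P_z)$.

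Below, *close* means within $1$ in both norms, including this error. Closeness follows each time from (10), (3), and the bound $\|ff'\|_2\le\sqrt3\,\|f\|_2\|f'\|_2$ for affine functions of a Gaussian vector.

Let $d_i=E_zq_i$ and $\sigma_i^2=\operatorname{Var}_zx_i$. Then $\sum d_i\ge L$, and (4) gives

$$2d_i\le C-\sigma_i^2/s_i+\log(1/s_i).\tag{11}$$

Put $\mathcal I'=\{i\in\mathcal I:d_i>0\}$. There are three cases.

*Case 1: $\sum_{i\notin\mathcal I}d_i\ge L/2$.* Applying (5) at $1/s_i$ gives $-E_Rq_i\ge\frac12s_0\operatorname{Var}_Rq_i$ for $i\notin\mathcal I$. Therefore

$$E_zq_*-E_Rq_*\ge L/2+\tfrac12s_0\operatorname{Var}_Rq_*\ge T(\operatorname{sd}_Rq_*+1)+2.$$

The quadratic

$$q-\sum_{i\in\mathcal I}\frac{h_i^2}{2\lambda_i}=q_*+{\rm const}-\sum_{i\in\mathcal I}\Big[(x_i-o_i)e_i+\frac{e_i^2}{2\lambda_i}\Big]$$

is close to $q_*+{\rm const}$. It therefore meets the first condition of Lemma 5.

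*Case 2: $|\mathcal I'|\ge100T^2$.* For $i\in\mathcal I'$, (11) gives $\sigma_i^2\le s_i(C+\log(1/s_i))\le1/2$. Also $|\mu_z|^2\le C$. So $r=\sum_{\mathcal I'}x_i^2$ satisfies

$$E_Rr-E_zr\ge|\mathcal I'|/2-C\ge T\big(\sqrt{2|\mathcal I'|}+1\big)+2=T(\operatorname{sd}_Rr+1)+2.$$

The quadratic $\sum_{\mathcal I'}(h_i/\l_i+o_i)^2$ is close to $r$, and it too meets the first condition.

*Case 3: neither holds.* Some $i\in\mathcal I$ then has $d_i\ge L/(200T^2)$. The right side of (11) is at most $C+\log(1/s_i)$, and also at most $C+\log(1/\sigma_i^2)$. Hence

$$s_i,\ \sigma_i^2\le\zeta:=\exp\big(C-L/(100T^2)\big).$$

Guess $f=h_i/\lambda_i+o_i-E_zx_i=x_i-E_zx_i+e_i/\lambda_i$ to within $\sqrt\zeta$. The result has $E_zf^2\le9\zeta$ and $E_Rf^2\ge1/4$. For large $c_2$ we have $36\zeta\le\gamma^C$, so the second condition of Lemma 5 holds. ∎

### 4.2 The case of overlapping classes

**Proposition 7.** *Given a classifier $\phi$, a trial of polynomial cost produces either a split of $G$, or quadratic scores $(S_z)_{z\in G}$ whose classifier $\hat\phi$, defined by (1) on $G$, satisfies*

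$$\mathcal R_G(\hat\phi)\le e^{4\epsilon}\Big(\mathcal R_G(\phi)+\beta\sum_{z\in G}p_z\Big).\tag{12}$$

*Proof.* Take $m$ from Lemma 1 with $b=\log(2/\beta)$. Put

$$\tau=\min(\tau_0,0.4/m),\qquad\eta=\tau^3,\qquad\alpha=\frac{\eta^2}{8(L+1)},\qquad K=\frac{2L+1}\alpha.$$

We model class $z$ by $\hat P_z=R^{q_z}$, with expectation $\hat E_z$. We start from $q_z=0$ and maintain the condition $D_z(q_z/(1-\alpha))\ge0$.

The function $\lambda\mapsto\log E_Re^{\lambda q_z^\circ}$ is convex. At $\lambda=1$ it vanishes and has slope ${\rm KL}(\hat P_z\|R)$. The maintained condition therefore implies

$$\alpha\,{\rm KL}(\hat P_z\|R)\le D_z(q_z).\tag{13}$$

As long as all $D_z(q_z)\le L$, we perform the following round.

*Forming the scores.* Draw $x\sim P_z$. By (3), (6) and (13), $|q_z^\circ(x)|\le e^{\rm poly}$ with probability at least $1/2$. Guessing this value determines $\log E_Re^{q_z}$ to within $\epsilon$. We thus obtain scores $S_z=\log p_z+q_z^\circ+\epsilon_z$, with $|\epsilon_z|\le\epsilon$.

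Let $u_z=\ell(z,\hat\phi)$ and $v_z=\ell(z,\phi)$. All the $\hat P_z$ share the factor $R$. So $\hat\phi$ gives the exact class probabilities for the laws $\hat P_z$ with weights $p_ze^{\epsilon_z}$, although $R$ is unknown. Consequently

$$\sum_{z\in G}p_z\hat E_zu_z\le e^{2\epsilon}\sum_{z\in G}p_z\hat E_zv_z.\tag{14}$$

Suppose that $E_z(g+\beta)$ and $\hat E_z(g+\beta)$ agree within a factor $e^\epsilon$ for all $z\in G$ and $g\in\{u_z,v_z\}$. Then (14) gives (12), and we stop.

*Detecting a discrepancy.* Otherwise, guess a pair $z,g$ for which agreement fails. The difference of the two means may be far too small for Proposition 4, so we amplify it.

Apply Lemma 1 to $(g+\beta)/2$. Guess a threshold on the logarithmic scale, within $\epsilon/4$ of the midpoint of the two log-means. The event that $W_{(g+\beta)/2}$ exceeds this threshold has probabilities under $P_z^m$ and $\hat P_z^m$ that differ by at least $0.8$.

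Replace the $m$ points one at a time. Some position contributes at least $0.8/m$ to this difference. Guess that position, and draw the other $m-1$ points from their respective laws. With probability at least $0.4/m$, the resulting one-point test $\psi$ has $|E_z\psi-\hat E_z\psi|\ge\tau$. Proposition 4 then gives a quadratic $r$ with

$$E_zr^2\le1,\qquad\hat E_zr^2\le1,\qquad E_zr-\hat E_zr\ge\eta.\tag{15}$$

This step uses $N={\rm poly}$ samples from $\hat P_z$ and succeeds with probability $\hat\pi\ge1/{\rm poly}$. We run it with samples from $R$ instead. If its success probability is then $\pi$, the data-processing inequality for relative entropy gives $\hat\pi\log(1/\pi)\le NK+\log2$. The cost is thus polynomial.

*Updating the model.* Put $q'=q_z+\eta r/2$ and $q^+=(1-\alpha)q'$. By (G1) and (15), $D_z(q')\ge D_z(q_z)+\eta^2/4\ge0$, so $q^+$ satisfies the maintained condition. Concavity gives

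$$D_z(q^+)\ge(1-\alpha)D_z(q')\ge D_z(q_z)+\eta^2/8.$$

Jensen's inequality and (13) give the upper bound

$$D_z(q^+)\le D_z(q_z)+(E_z-\hat E_z)(q^+-q_z)\le D_z(q_z)+\eta+\alpha\,{\rm KL}(\hat P_z\|R)\le2L+1.$$

Replace $q_z$ by $q^+$.

Within $8C(L+1)/\eta^2$ rounds we either stop or reach $L<D_z(q_z)\le2L+1$ for some $z$. In the latter case (13) and Proposition 6 give a split. ∎

### 4.3 Expressions for the predictive probability

Apply Proposition 7 to the set of all classes, and recursively to both parts of every split. A single class receives the score $0$ and has restricted risk $0$. This gives a binary tree with fewer than $2C$ nodes, whose leaves satisfy (12). We now join the scores, working upwards from the leaves.

At a split $(G_+,G_-,s)$, suppose that both parts already have scores. Define

$$V(x)=\frac{\max_{y\in G}|S_y(x)|+\log(C/\beta)}{|s(x)|}.$$

Draw one fresh sample from each class in $G$, and let $\Lambda$ be the largest observed value of $V$. With probability at least $\beta^C$ we have $P_z(V>\Lambda)\le\beta$ for all $z\in G$. Make the replacement

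$$S_z\ \to\ S_z\pm\Lambda s\qquad(z\in G_\pm).$$

The scores remain quadratic, and their differences within each part are unchanged.

For a point of class $z$, with probability at least $1-2\beta$, every score in its own part exceeds every score in the other by at least $2\log(C/\beta)$. In that event the largest score lies in its own part, and the other part receives total probability at most $\beta$. The expected loss of class $z$ thus rises by at most $3\beta$. For the Brier score this uses convexity.

The tree has depth less than $C$. We have therefore constructed a trial of polynomial cost that yields one plug-in classifier for all classes, with

$$\mathcal R(\hat\phi)\le e^{4\epsilon}(\mathcal R(\phi)+\beta)+3C\beta.\tag{16}$$

## 5 Classification accuracy

### 5.1 Arbitrary classifiers

**Theorem 1.** *There is an absolute constant $c$ with the following property. Fix the class frequencies, either loss, and $\delta,\beta\in(0,1/3]$. For every $d$ and every classifier $\phi$ there is a randomized point estimate $\hat\theta$, based on*

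$$k\le\big(C\delta^{-1}\log\beta^{-1}\big)^c$$

*samples per class, such that for all means and all nonsingular covariance matrices*

$$E\,\mathcal R(\phi_{\hat\theta})\le(1+\delta)\,\mathcal R(\phi)+\beta.$$

*If $\phi$ was trained on other data, the inequality holds conditionally on those data, and hence on average.*

*Proof.* Apply Lemma 2 to (16), with $\epsilon=\delta/10$. The expected risk is at most $e^{5\epsilon}\mathcal R(\phi)+6C\beta$. Now replace $\beta$ by $\beta/(6C)$. ∎

### 5.2 Bayesian classifiers

Put any prior on the means and covariance matrices, allowing dependence between classes. Let $\mathcal R_n$ be the Bayes risk with $n$ training samples per class. It is attained by the predictive probabilities $p(\cdot|x,\mathscr D_n)$. Let $\mathcal R_n^{\rm pt}$ be the infimum of the average risk over point estimates based on the *same* samples. Call $n$ *exceptional* if

$$\mathcal R_n^{\rm pt}>(1+\delta)\mathcal R_n+\beta.$$

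**Theorem 2.** *Let $\delta,\beta\in(0,1/3]$. For either loss, every dimension and every prior, at most $(C\delta^{-1}\log\beta^{-1})^{O(1)}$ sample sizes are exceptional.*

*Proof.* Apply Theorem 1, with $\delta/3$ and $\beta/3$, to the Bayes classifier built from $n-k$ samples. If $n\ge k$ is exceptional, then

$$\log\frac{\mathcal R_{n-k}+\beta/3}{\mathcal R_n+\beta/3}\ge\log\frac{1+\delta}{1+\delta/3}\ge\frac\delta3.$$

The sequence $\mathcal R_n$ is nonincreasing. The left sides are therefore nonnegative for all $n\ge k$, and their sum telescopes to at most $k\log(4/\beta)$. Hence there are at most $k+3k\delta^{-1}\log(4/\beta)$ exceptional sizes. ∎

For the Brier score, the excess over the Bayes risk is half the mean squared distance from the predictive probabilities. At every non-exceptional size we thus have

$$\inf_{\hat\theta}\ \tfrac12E\,\big|\phi_{\hat\theta}(x)-p(\cdot|x,\mathscr D_n)\big|^2\le\delta\mathcal R_n+\beta.$$

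So the Bayesian class probabilities themselves are nearly those of one parameter value.

### 5.3 Exceptional sample sizes

**Theorem 3.** *Take two equally frequent classes, and let the risk be the error rate.*

1. *For every $n\ge0$ and $\xi>0$ there are a dimension and a prior with $\mathcal R_n\le\xi$ and $\mathcal R_n^{\rm pt}\ge\frac12-\xi$.*
2. *For $0<\beta<\delta\le1/3$ there are a dimension and a prior with at least $(4\delta)^{-1}\log(\delta/\beta)-1$ exceptional sizes.*

*Proof of part 1.* Let $\nu=2n+1$, and let $\pi$ be the uniform law on symmetric $\nu\times\nu$ matrices with $I\preceq S\preceq2I$. Let $\chi\ge0$ be a nonzero smooth function supported in the interior of this set. Write $\partial$ for the symmetric matrix of derivatives satisfying $\partial e^{\operatorname{tr}SZ}=Ze^{\operatorname{tr}SZ}$. Put $h=\det(\partial)\chi$, with $\chi$ scaled so that $|h|\le1$. Integration by parts gives

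$$\int h\,e^{-\operatorname{tr}(SZ)/2}\,d\pi=\det(Z/2)\int\chi\,e^{-\operatorname{tr}(SZ)/2}\,d\pi.\tag{17}$$

For small $t>0$ draw $J=\lceil t^{-3}\rceil$ independent matrices $S_j\sim\pi$. Label the classes $0,1$, give them zero means, and set

$$\Sigma_0=\bigoplus_jS_j,\qquad\Sigma_1=\bigoplus_j\big(S_j+t\,h(S_j)I\big).$$

*The Bayes risk tends to zero.* The training points and the test point together form $\nu$ vectors. Within a block, add the $i$-th coordinate of the $i$-th vector over $i\le\nu$, and take the cosine of the sum. Its means under the two test labels differ by

$$\tfrac t2\int h\,e^{-\operatorname{tr}S/2}d\pi+O_n(t^2).$$

The integral is nonzero by (17). Averaging over the independent blocks gives a classifier with error $O_n(1/(Jt^2))\to0$.

*The plug-in risk tends to one half.* Let $f_{S,t}$ be the density of the $2n$ training vectors in one block. The Fourier transform of $\int hf_{S,0}\,d\pi$ is (17) with $\operatorname{rank}Z\le2n<\nu$. Hence $\int hf_{S,0}\,d\pi=0$. By Cauchy–Schwarz, the posterior mean $\hat h_j$ of $h(S_j)$ then satisfies

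$$E\hat h_j^2\le\iint\frac{(f_{S,t}-f_{S,0})^2}{f_{S,t}}\,dx\,d\pi=O_n(t^2).$$

A plug-in rule decides by the sign of a quadratic $q=x^TAx+b\cdot x+a$ that depends on the training data. A constant $q$ has error $1/2$. Otherwise normalize it so that $\|A\|^2+|b|^2=1$.

Couple the two possible test points as $x_y=\Sigma_y^{1/2}g$, with $g$ standard normal. Given the parameters and the training data, $q(x_1)-q(x_0)$ has variance $O(t^2)$ and mean $t\sum_jh(S_j)\operatorname{tr}A_{jj}$, where $A_{jj}$ is the $j$-th diagonal block. The $S_j$ are independent under the posterior, and $\sum_j(\operatorname{tr}A_{jj})^2\le\nu$. Therefore

$$E\big(q(x_1)-q(x_0)\big)^2=O(t^2)+O\Big(\nu t^2\Big(1+\sum_jE\hat h_j^2\Big)\Big)=O_n(t^2+Jt^4)\to0.$$

Since $\Sigma_0\succeq I$, the conditional variance of $q(x_0)$ is at least one. By (G4), $q(x_0)$ and $q(x_1)$ have the same sign with probability tending to one, uniformly over plug-in rules. The error thus tends to $1/2$.

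*Proof of part 2.* Let $N$ be the largest integer with $(1+4\delta)^N<\delta/\beta$. It is at least the number claimed, and we may assume $N\ge1$. For $0\le j<N$, take the prior of part 1 for sample size $j$, with weight

$$w_j=4\delta(1+4\delta)^{-j-1}>4\beta.$$

Give the remaining weight to $j=0$.

Pad these priors to a common dimension with independent standard normal coordinates. In component $j$, shift one common padding coordinate by a large multiple of $j$ in both classes. The test point then reveals $j$ with arbitrarily small error. Padding only adds randomization within a component, so part 1 still applies to it.

Letting $\xi\to0$ and the shifts grow, we have for every $n<N$

$$\mathcal R_n\le\tfrac12\sum_{j>n}w_j+o(1)\le\frac{w_n}{8\delta}+o(1),\qquad\mathcal R^{\rm pt}_n-\mathcal R_n\ge\frac{w_n}2-o(1).$$

Since $w_n/2>w_n/8+\beta$, all these sizes are exceptional. ∎

## 6 Discussion

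We asked how much classification accuracy is lost when the posterior of a Gaussian model is replaced by one point. At a given sample size the loss can be total, so the concern raised in [1] is real. However, the number of extra samples that repairs it, up to a factor $1+\delta$ and an additive $\beta$, does not grow with the dimension. Theorem 1 holds at every parameter value, so the same comparison applies to minimax risks over any set of parameters.

The result concerns the information available to a point estimate. Our estimator is built from the classifier that it matches, enumerates exponentially many candidates, and has a large exponent $c$ that we have not optimized. It is chosen for its class probabilities, and neither $\hat\mu_z,\hat\Sigma_z$ nor the weights $\hat p_z$ need be close to the truth. Closed-form Bayesian classifiers therefore keep their computational appeal.

We have not treated the unbounded logarithmic loss, and we do not know whether the dependence on $C$ is necessary. Theorem 3 shows that the number of exceptional sizes must grow as $\delta$ and $\beta$ decrease, but for the number of extra samples it gives only $k\ge1$. Whether a constant $k$ could suffice remains open.
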